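\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short proofs for minimum Hellinger distance estimates\\ of a periodic long memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, under weaker hypotheses, of the strong consistency theorem of Amimour, Belaide and Hili for a periodic fractional process with independent innovations. Their companion theorem on asymptotic normality is false as stated. We prove it with a corrected centre and covariance, by means of one variance inequality.
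\end{abstract}
\noindent\textbf{MSC 2010:} 62M10, 62F12, 62G07.\\
\textbf{Keywords:} Periodic ARFIMA, Minimum Hellinger distance, Strong consistency, Efron--Stein inequality.

\section{Introduction}
A process $(X_t,\ t\in\mathbb Z)$ follows the PtvARFIMA$_p(0,d_t,0)$ model of Amimour and Belaide \cite{AB} when
\begin{equation}\label{model}
(1-B)^{d_t}X_t=\varepsilon_t,\qquad d_{t+p}=d_t,
\end{equation}
with $B$ the lag operator and $(\varepsilon_t)$ a white noise. A constant $d_t$ gives the fractional noise of Hosking \cite{Hos}. Beran \cite{Ber} introduced the minimum Hellinger distance estimate (MHDE) for independent samples. Tamura and Boos \cite{TB} found that in several dimensions its central limit theorem carries a bias term, and Hooker \cite{Hoo} met the same phenomenon in conditional models. Kamagate and Hili \cite{KH} applied the method to ARFIMA processes, and Mbeke and Hili \cite{MH} to their vector version. Amimour, Belaide and Hili \cite{ABH} treated the model \eqref{model}. They state that the MHDE of $d=(d_1,\dots,d_p)$ converges almost surely (their Theorem 1) and is asymptotically normal around $d$ (their Theorem 2). All our references to that paper are to its arXiv version.

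We prove the first theorem in full. The second cannot be proved as stated, because both its covariance and its centre are wrong in general. We disprove it, and prove a corrected statement under the same hypotheses. White noise is understood here in the strong sense, with independent blocks; for noise that is merely uncorrelated, we show that consistency itself fails.

The argument of \cite{ABH} compares, in the supremum norm, the kernel estimates built from the residuals and from the innovations. This costs a factor $h_n^{-p-1}$, where $h_n$ is the bandwidth. We make no such comparison. The errors in the residuals depend only on the process before time $0$, so that \emph{given the past, the residuals are independent}. Consistency then follows from Devroye's $L^1$ method \cite{Dev1,Dev2} and Beran's compactness argument \cite{Ber}, both written out below. We need no uniform convergence, no expansion of the bias and no rate for the residual errors. For normality we use the Efron--Stein inequality, as Moon, Sricharan, Greenewald and Hero \cite{MSGH} did for functionals that are Lipschitz in the density. The square root is not Lipschitz, but its singularity cancels when the Efron--Stein terms are summed, much as for the self-bounding functions of \cite{BLM}. Hence no tail condition and no lower bound on the density is required.

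Section \ref{sec2} contains the setting and four propositions, Section \ref{sec3} the two theorems, and Section \ref{sec4} the counterexamples.

\section{Notation and basic assumptions}\label{sec2}
\subsection{Definition and notation}
Equation \eqref{model} means that
\[
\varepsilon_t=\sum_{j\ge0}\pi_j^tX_{t-j},\qquad
\pi_j^t=\frac{\Gamma(j-d_t)}{\Gamma(j+1)\Gamma(-d_t)} .
\]
Let $\Theta\subset\R^p$ be compact, with $d\in\Theta$, and let $(f_\theta)_{\theta\in\Theta}$ be densities on $\R^p$. The blocks $\epsilon_m=(\varepsilon_{1+pm},\dots,\varepsilon_{p+pm})$, $m\in\mathbb Z$, are independent with density $f=f_d$.

For a sample size $n=pN$, the residuals $\hat\varepsilon_t=\sum_{j=0}^n\pi_j^tX_{t-j}$, $1\le t\le n$, are grouped in the same way into blocks $\hat\epsilon_m$, $0\le m<N$. With a kernel $K$ and a bandwidth $h=h_n$, put
\[
k_m(x)=\frac1{h^p}K\Big(\frac{x-\hat\epsilon_m}{h}\Big),\qquad
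f_n=\frac1N\sum_{m=0}^{N-1}k_m,\qquad
\eta_n=\frac{\|K\|_\infty}{Nh^p},
\]
so that $0\le k_m/N\le\eta_n$. Write $u_n=f_n^{1/2}$, $g_\theta=f_\theta^{1/2}$ and $g=g_d$. The norm and inner product of $L^2(\R^p)$ are $\|\cdot\|$ and $\ip\cdot\cdot$; the latter acts entrywise on vectors and matrices. The MHDE is any measurable choice of
\[
\hat d_n\in\arg\min_{\theta\in\Theta}\|u_n-g_\theta\|=\arg\max_{\theta\in\Theta}\ip{g_\theta}{u_n}.
\]
This is the estimate of \cite{ABH}. There $f_n$ is normalized by $n$ instead of $N$, which does not move the maximizer. As in that paper, the residuals use the true filter and presample values of $X$, and only $g_\theta$ varies in the minimization.

\subsection{Main assumptions and propositions}
\begin{assumption}\label{A1}
Each $d_i$ lies in $(0,\frac12)$, the process is causal ($X_t$ is a function of $(\varepsilon_s)_{s\le t}$), and $\sup_tE|X_t|<\infty$.
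\end{assumption}
\begin{assumption}\label{A2}
$K$ and $f$ are bounded continuous densities, and $h_n\to0$.
\end{assumption}
\begin{assumption}\label{A3}
The map $\theta\mapsto f_\theta(x)$ is continuous for each $x$, and distinct parameters give distinct laws.
\end{assumption}
\begin{assumption}\label{A4}
The sequence $\|f_n\|_\infty$ is bounded in probability.
\end{assumption}

These follow from the assumptions of \cite{ABH}: the first from their Assumption 1, the second from their 2, 3 and 5 (a Lipschitz density is bounded), the third from their 4 and 6, and the last from their 7. They are in force throughout this section. Assumption \ref{A4} serves only to give $nh_n^p\to\infty$, and may be replaced by that property.

For normality only, we add the smoothness hypotheses of \cite{ABH} (their Assumption 4 and Conditions 1 and 2, with $d$ interior as in their Proposition 3). Primes denote derivatives in $\theta$.
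\begin{condition}\label{C1}
The point $d$ is interior to $\Theta$. On a neighbourhood of $d$, the map $\theta\mapsto g_\theta(x)$ is $C^2$ for each $x$, and the entries of $g'_\theta$ and $g''_\theta$ belong to $L^2$. Their norms are continuous at $d$.
\end{condition}
\begin{condition}\label{C2}
The matrix $J=\ip{g''_d}{g}$ is invertible.
\end{condition}

We use two textbook inequalities for a square integrable function $W$ of $N$ independent variables \cite[Theorems 6.2 and 3.1]{BLM}.
\begin{itemize}
\item \emph{McDiarmid.} If changing any one variable changes $W$ by at most $c$, then for $r>0$ we have $P(|W-EW|>r)\le2\exp(-2r^2/(Nc^2))$.
\item \emph{Efron--Stein.} If $W_m$ is a square integrable function of the variables other than the $m$th, then $\Var W\le\sum_mE(W-W_m)^2$.
\end{itemize}

\begin{proposition}\label{P1}
The errors $Z_m=\epsilon_m-\hat\epsilon_m$, $0\le m<N$, are functions of the past $(\epsilon_l)_{l<0}$. With $\delta=\min_id_i$, almost surely $\max_m|Z_m|=O(n^{-\delta/2})$.
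\end{proposition}
\begin{proof}[Proof of Proposition \ref{P1}]
For $1\le t\le n$, the sum $\varepsilon_t-\hat\varepsilon_t=\sum_{j>n}\pi_j^tX_{t-j}$ involves only the $X_{-k}$ with $k=j-t\ge1$. By Stirling's formula, $|\pi_j^t|\le Cj^{-1-\delta}$. Since $j\ge\max(n,k)$,
\[
|\varepsilon_t-\hat\varepsilon_t|\le Cn^{-\delta/2}\sum_{k\ge1}k^{-1-\delta/2}|X_{-k}| .
\]
The series depends on neither $t$ nor $n$, and has finite mean.
\end{proof}

We now fix a past for which this bound holds, and write $P_0$, $E_0$, $\Var_0$ for the conditional probability, mean and variance. By Fubini's theorem, it suffices to prove almost sure statements under $P_0$. Under $P_0$, the $\hat\epsilon_m$ are independent with densities $f(\cdot+Z_m)$, and the $Z_m$ are constants that tend uniformly to $0$.

Changing one $\hat\epsilon_m$ moves $f_n$ by at most $2/N$ in $L^1$. So McDiarmid's inequality and the Borel--Cantelli lemma give
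\begin{equation}\label{conc}
\Phi(f_n)-E_0\Phi(f_n)\overset{a.s.}{\longrightarrow}0
\qquad\text{for every $1$-Lipschitz }\Phi:L^1\to\R .
\end{equation}

\begin{proposition}\label{P2}
We have $Nh^p\to\infty$, that is, $\eta_n\to0$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{P2}]
Otherwise, pass to a subsequence on which $Nh^p\to L<\infty$. As $\|f_n\|_\infty\ge\eta_n$, Assumption \ref{A4} forces $L>0$. Take a ball $Q$ on which $K\ge c>0$, and let $S_n(x)$ count the $\hat\epsilon_m$ in $x-hQ$. Then $f_n(x)\ge cS_n(x)/(Nh^p)$. Each $\hat\epsilon_m$ falls in this set with probability $h^p(|Q|f(x)+o(1))$, uniformly in $m$. Thus $S_n(x)$ tends in law to a Poisson variable of mean $L|Q|f(x)$, which is unbounded when $f(x)>0$. For any $M>0$, Fatou's lemma now gives $\liminf E_0\int(f_n-M)_+>0$. By \eqref{conc}, almost surely $\|f_n\|_\infty>M$ eventually along the subsequence. This contradicts Assumption \ref{A4}.
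\end{proof}

\begin{proposition}\label{P3}
We have $\|u_n-g\|\to0$ almost surely, and $E_0\|u_n-g\|^2\to0$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{P3}]
For each $x$, dominated convergence and independence give
\[
E_0f_n(x)=\frac1N\sum_m\int K(v)f(x-hv+Z_m)\,dv\to f(x),\qquad
\Var_0f_n(x)\le\eta_nE_0f_n(x)\to0 .
\]
Since $f_n$ and $f$ are densities and $(f-f_n)_+\le f$, it follows that
\[
E_0\|f_n-f\|_1=2\int E_0(f-f_n)_+\to0 .
\]
By \eqref{conc}, $\|f_n-f\|_1\to0$ almost surely. Finally, $(u_n-g)^2\le|f_n-f|$.
\end{proof}

The last proposition is needed only for normality.

\begin{proposition}\label{P4}
Let $\phi\in L^2$ and $\psi\in L^2\cap L^\infty$ be non-random under $P_0$. Then for every $n$,
\[
N\Var_0\big(\ip\phi{u_n}-\ip\psi{f_n}\big)\le2E_0\|\phi-2\psi u_n\|^2+2\eta_n\|\psi\|^2 .
\]
\end{proposition}
\begin{proof}[Proof of Proposition \ref{P4}]
Let $W=\int(\phi u_n-\psi u_n^2)$. Define $W_m$ by replacing $u_n$ with $v_m=(f_n-k_m/N)^{1/2}$, which does not involve $\hat\epsilon_m$. With the convention $0/0=0$, the difference $D_m=u_n-v_m$ satisfies $0\le D_m\le\min(k_m/(Nu_n),\sqrt{\eta_n})$. Put $G=|\phi-2\psi u_n|+\sqrt{\eta_n}\,|\psi|$. Jensen's inequality for the density $k_m$ gives
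\[
(W-W_m)^2=\Big(\int D_m(\phi-2\psi u_n+\psi D_m)\Big)^2
\le\frac1{N^2}\Big(\int k_m\frac G{u_n}\Big)^2
\le\frac1{N^2}\int k_m\frac{G^2}{f_n}.
\]
Because $\sum_mk_m=Nf_n$, the sum over $m$ is at most $\|G\|^2/N$. Apply the Efron--Stein inequality.
\end{proof}

\section{Asymptotic properties of the MHDE}\label{sec3}
\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A4}, $\hat d_n\to d$ almost surely.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{T1}]
By Assumption \ref{A3} and Scheff\'e's lemma, $\theta\mapsto g_\theta$ is a continuous injection of the compact set $\Theta$ into $L^2$. So minimizers exist, and the inverse map is continuous. It remains to note that, by minimality and Proposition \ref{P3},
\[
\|g_{\hat d_n}-g\|\le\|g_{\hat d_n}-u_n\|+\|u_n-g\|\le2\|u_n-g\|\overset{a.s.}{\longrightarrow}0 .\qedhere
\]
\end{proof}

Let $A=\int g'_d(g'_d)^\top$, so that $4A$ is the Fisher information of $(f_\theta)$ at $d$. Theorem 2 of \cite{ABH} asserts that
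\begin{equation}\label{false}
\sqrt n(\hat d_n-d)\Rightarrow\mathcal N\Big(0,\ \tfrac14A^{-1}\int K^2\Big).
\end{equation}
To state the correct result, let $\bar d_n$ be a measurable minimizer of the mean squared Hellinger distance $E_0\|u_n-g_\theta\|^2$ over $\Theta$. It is a function of the past alone.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A4} and Conditions \ref{C1}--\ref{C2}, $\bar d_n\to d$ almost surely, and
\begin{equation}\label{clt}
\sqrt n(\hat d_n-\bar d_n)\Rightarrow\mathcal N(0,\Sigma),\qquad\Sigma=\tfrac p4A^{-1}.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $\sqrt n(\hat d_n-d)\Rightarrow\mathcal N(0,\Sigma)$ if and only if $\sqrt n(\bar d_n-d)\to0$ in probability;
\item[(b)] if $\sqrt n(\hat d_n-d)$ has a normal limit with covariance $V$, then $V-\Sigma$ is positive semidefinite. In particular, \eqref{false} fails whenever $\int K^2<p$.
\end{itemize}
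\end{theorem}
\begin{proof}[Proof of Theorem \ref{T2}]
We work under $P_0$ until the last step. The point $\bar d_n$ minimizes $\|\bar u_n-g_\theta\|$, where $\bar u_n=E_0u_n$. Proposition \ref{P3} gives $\bar u_n\to g$ in $L^2$, so $\bar d_n\to d$ as in Theorem \ref{T1}.

\emph{(i) The estimating equations.} Pointwise convergence together with convergence of norms implies convergence in $L^2$. By Condition \ref{C1}, $g'_\theta$ and $g''_\theta$ are therefore $L^2$-continuous at $d$, and bounded in $L^2$ near $d$. Fubini's theorem then lets us integrate Taylor's formula against any $v\in L^2$. This shows that $\ip{g_\theta}v$ has gradient $\ip{g'_\theta}v$ near $d$, and that
\begin{equation}\label{taylor}
\ip{g'_\theta-g'_\xi}{v}=(J+o(1))(\theta-\xi)\qquad\text{as }\theta,\xi\to d\text{ and }v\to g\text{ in }L^2 .
\end{equation}
The gradient vanishes at an interior maximum, so $\ip{g'_\theta}{g_\theta}=0$ near $d$. Thus, as $\theta\to d$,
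\[
0=\ip{g'_\theta-g'_d}{g_\theta}+\ip{g'_d}{g_\theta-g}=(J+A+o(1))(\theta-d).
\]
Hence $J=-A$, and $A$ is positive definite. Likewise, almost surely $\ip{g'_{\hat d_n}}{u_n}=0=\ip{g'_{\bar d_n}}{\bar u_n}$ for large $n$. So \eqref{taylor} gives
\begin{equation}\label{est}
\ip{g'_{\bar d_n}}{u_n-\bar u_n}=\ip{g'_{\bar d_n}-g'_{\hat d_n}}{u_n}=(A+o(1))(\hat d_n-\bar d_n).
\end{equation}

\emph{(ii) Linearization.} If $g(x)=0$, the nonnegative function $\theta\mapsto g_\theta(x)$ is minimal at $d$, so $g'_d(x)=0$. We may thus write $g'_d=2sg$, with $s=(s_1,\dots,s_p)^\top$. The vectors $s(\epsilon_m)$ are independent and identically distributed, with mean $\frac12\ip{g'_d}g=0$ and covariance $A/4$.

Fix $i$ and let $\phi_n$ be the $i$th entry of $g'_{\bar d_n}$, so that $\phi_n\to2s_ig$ in $L^2$. Let $\psi$ be continuous with compact support, and put $\rho=\int(s_i-\psi)^2f$. By Propositions \ref{P2}--\ref{P4},
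\[
\limsup N\Var_0\big(\ip{\phi_n}{u_n}-\ip\psi{f_n}\big)\le8\rho .
\]
As $\psi$ is bounded and uniformly continuous, $\ip\psi{k_m}=\int K(v)\psi(\epsilon_m-Z_m+hv)\,dv$ equals $\psi(\epsilon_m)+o(1)$, uniformly in $m$ and in the outcome. By independence,
\[
\limsup N\Var_0\Big(\ip\psi{f_n}-\frac1N\sum_ms_i(\epsilon_m)\Big)\le\rho .
\]
Such functions $\psi$ are dense in $L^2(f\,dx)$, so $\rho$ can be made arbitrarily small. Therefore $\ip{\phi_n}{u_n}-N^{-1}\sum_ms_i(\epsilon_m)$ has variance $o(1/N)$, and its mean is $\ip{\phi_n}{\bar u_n}$. It follows that
\[
\sqrt N\,\ip{g'_{\bar d_n}}{u_n-\bar u_n}=\frac1{\sqrt N}\sum_ms(\epsilon_m)+o_{P_0}(1)\Rightarrow\mathcal N(0,A/4).
\]
Together with \eqref{est} and $n=pN$, this proves \eqref{clt} under $P_0$.

\emph{(iii) Removing the conditioning.} Integrating the conditional characteristic functions over the past gives \eqref{clt} unconditionally. Since $\bar d_n$ is a function of the past, it also gives, for each $\tau\in\R^p$,
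\[
E\,e^{\mathrm i\sqrt n\,\tau^\top(\hat d_n-d)}
=e^{-\tau^\top\Sigma\tau/2}\,E\,e^{\mathrm i\sqrt n\,\tau^\top(\bar d_n-d)}+o(1).
\]
Now (a) follows from L\'evy's continuity theorem, and (b) by taking absolute values.
\end{proof}

\section{Counterexamples}\label{sec4}
For the standard normal kernel, $\int K^2=(4\pi)^{-p/2}<p$. With this kernel, Theorem \ref{T2}(b) refutes \eqref{false} in every model that satisfies the hypotheses. Example \ref{E1} shows that such models exist, and that no other covariance repairs \eqref{false}. Example \ref{E2} shows that uncorrelated noise does not suffice for Theorem \ref{T1}.

In both examples $K$ is the standard normal density, and
\[
p=2,\qquad\Theta=[\tfrac18,\tfrac38]^2,\qquad d=(\tfrac14,\tfrac14),\qquad h=n^{-1/100},\qquad X_t=(1-B)^{-1/4}\varepsilon_t .
\]
We write $\varphi_a$ for the $\mathcal N(0,a)$ density. Assumptions 1--6 of \cite{ABH} hold by inspection, their condition $\int u_iu_jK(u)\,du=0$ being meant for $i\ne j$.

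Their Assumption 7 asks that $\|f_n\|_\infty\le M$. No model with independent blocks satisfies this almost surely for all $n$ with a non-random $M$. Indeed, in the notation of Proposition \ref{P2}, if $f(x)>0$ and $n$ is large, then $S_n(x)=N$ with positive probability, and on that event $f_n(x)\ge ch^{-p}$. Our examples satisfy it almost surely for all large $n$, with $M=1$. In particular, $\sup_n\|f_n\|_\infty<\infty$ almost surely.

\begin{example}\label{E1}
Let $f_\theta(x)=\varphi_{\theta_1}(x_1)\varphi_{\theta_2}(x_2)$. Conditions \ref{C1} and \ref{C2} hold, with $A=2I$. By Fourier inversion,
\[
\|f_n-E_0f_n\|_\infty\le\int_{\R^2}e^{-h^2|\tau|^2/2}\,
\Big|\frac1N\sum_m\big(e^{\mathrm i\tau^\top\hat\epsilon_m}-E_0e^{\mathrm i\tau^\top\hat\epsilon_m}\big)\Big|\,d\tau .
\]
The summands are independent, centred and bounded. By Minkowski's inequality, the right side has fourth moment $O(N^{-2}h^{-8})$, which is summable. Hence almost surely
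\begin{equation}\label{sup}
\limsup\|f_n\|_\infty\le\|f\|_\infty<1,
\end{equation}
which verifies Assumption 7.

Put $\xi_n=d+h^2(1,1)$, a point of $\Theta$ for large $n$. Then $E_0f_n=N^{-1}\sum_mf_{\xi_n}(\cdot+Z_m)$, so Proposition \ref{P1} gives $\|E_0f_n-f_{\xi_n}\|_1=O(n^{-1/8})$. Also $E_0f_n(x)\le Ce^{-|x|^2/2}$ for large $n$, whence
\[
E_0\|f_n-E_0f_n\|_1\le\int(\eta_nE_0f_n)^{1/2}=O(n^{-49/100}).
\]
By minimality, $\|g_{\hat d_n}-g_{\xi_n}\|\le2\|f_n-f_{\xi_n}\|_1^{1/2}=O_{P_0}(n^{-1/16})$. On the other hand, for some $c'>0$ and all $\theta,\xi\in\Theta$,
\[
\|g_\theta-g_\xi\|^2=2-2\prod_{i=1}^2\Big(1-\frac{(\sqrt{\theta_i}-\sqrt{\xi_i})^2}{\theta_i+\xi_i}\Big)^{1/2}\ge c'|\theta-\xi|^2 .
\]
Therefore $\hat d_n-d=n^{-1/50}(1,1)+O_{P_0}(n^{-1/16})$, and $\sqrt n\,|\hat d_n-d|\to\infty$ in probability.
\end{example}

\begin{example}\label{E2}
Let $f_\theta(x)=\prod_{i=1}^2\big((1-\theta_i)\varphi_1(x_i)+\theta_i\varphi_2(x_i)\big)$. Draw $\vartheta$ uniformly from $\Theta$ and, given $\vartheta$, draw the blocks independently from $f_\vartheta$. Then $(\varepsilon_t)$ is centred and uncorrelated with constant variance, and each block has density $Ef_\vartheta=f_d$. Here $\eta_n\to0$, and the proofs of Propositions \ref{P1} and \ref{P3}, of \eqref{sup} and of Theorem \ref{T1} use no relation between the filter and the density. So they apply conditionally on $\vartheta$, with $f=f_\vartheta$. Thus Assumption 7 holds as before, and yet $\hat d_n\to\vartheta\ne d$ almost surely.
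\end{example}

\section{Conclusion}
Conditioning on the past turns the residuals of a PtvARFIMA process into an independent sample with vanishing shifts. The consistency theorem of \cite{ABH} then follows from dominated convergence and bounded differences. Their normal limit \eqref{false} is false. Under the same hypotheses, the MHDE is asymptotically normal around $\bar d_n$, with a covariance $\frac p4A^{-1}$ that does not depend on the kernel.

\end{document}
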